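# Sharp Sampling Thresholds for Partial Completion of Nested Low-Rank Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask which parts of a generic $m\times n$ matrix are determined by a random sample of its entries when its $k$ blocks of columns lie in nested subspaces. Block $i$ has $s_i$ columns, rank $r_i$ and sampling probability $p_i$. The answer is the set of blocks that maximizes the expected number of samples minus the number of degrees of freedom. With high probability, these blocks are the same in every completion, and every missing entry of every other block takes infinitely many values.

We prove this for any $k$ and any ranks under two assumptions: the set remains a maximizer when the probabilities are multiplied or divided by $1-\epsilon$, and $p_i\min\{m-r_k,s_i-r_i\}\gg\epsilon^{-3}\log(m+n)$ for all $i$. In this regime, the thresholds for a common sampling probability are the slopes of a convex minorant, and the cheapest sampling rates that determine the whole matrix form an associahedron.

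## Introduction

Nested subspaces model data whose rank grows along a hierarchy, and have been used in hyperspectral imaging, few-shot learning and dimension reduction (Mankovich et al. 2025; Szwagier and Pennec 2025). Ashraphijuo and Wang (2018) studied the finite and unique completability of such data, and sufficient sampling probabilities appear in (Ashraphijuo and Wang 2019). These works concern the whole matrix. However, a sample that is too small for the whole matrix may still determine some of its subspaces, and samples from one subspace also constrain the others. To our knowledge, the question of which blocks are determined has not been asked.

Earlier work on a single subspace follows two main approaches. For incoherent matrices, convex methods (Candès and Recht 2009) now attain the optimal order of sample complexity (Hariri 2026; Yan et al. 2026). For generic matrices, completability is studied through rigidity theory and matroids (Singer and Cucuringu 2010; Király, Theran, and Tomioka 2015; Pimentel-Alarcón, Boston, and Nowak 2016). The closest probabilistic results of the second kind are the sharp threshold for graph rigidity in fixed dimension (Lew et al. 2023) and the sample bounds for tensors of fixed rank (Hamaguchi and Tanigawa 2024).

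In this paper, we find the threshold of each block, including its leading constant, while allowing the ranks and the number of subspaces to grow. We borrow two tools. The first is the fact that all completions share the stresses of a generic one (Connelly 2005; Gortler, Healy, and Thurston 2010). The second is to track the probability that an entry is determined by the other samples, as in erasure coding (Kudekar et al. 2017) and in (Lew et al. 2023). We combine them into differential inequalities for the dimensions spanned by the rows and columns of stresses.

## Problem Statement

Fix integers $0=r_0<r_1<\dots<r_k<m$ and $0=n_0<n_1<\dots<n_k=n$. Put $d_i=r_i-r_{i-1}$ and $s_i=n_i-n_{i-1}$, and assume $s_i>r_i$. *Block $i$* of a matrix consists of its columns $n_{i-1}+1,\dots,n_i$, and $U_i$ denotes the first $i$ blocks of $U$.

A matrix $U\in\mathbb R^{m\times n}$ satisfies $\operatorname{rank}(U_i)\le r_i$ for all $i$ exactly when $U=VT$, where $V\in\mathbb R^{m\times r_k}$ and $T$ is *appropriate*: block $i$ of $T$ vanishes below row $r_i$. We fix a *generic* $U=VT$, meaning that the entries of $V$ and the free entries of $T$ are algebraically independent over $\mathbb Q$. This has probability one under any distribution with a density. The first $r_i$ columns of $V$ span a subspace $S_i$.

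Each position in block $i$ belongs to the sample $\Omega$ independently with probability $p_i$. A *completion* is a real matrix that agrees with $U$ on $\Omega$ and satisfies the rank bounds. Throughout, $0<\epsilon<1$ and
$$\lambda=\min_i\; p_i\min\{m-r_k,\ s_i-r_i\}.$$
If $m\ge2r_k$ and all $s_i\ge 2r_i$, then $\lambda$ is within a factor of two of the least expected number of samples in a row or column of a block.

**Problem (i):** Find the blocks that, with high probability, are the same in all completions.

**Problem (ii):** Decide whether any missing entry of the remaining blocks is determined, even up to finitely many values.

**Definition 1.** For $I\subseteq[k]=\{1,\dots,k\}$, let
$$D(I)=\sum_{i\in I}\big(r_is_i+(r_i-r_{i^-})(m-r_i)\big),$$
where $i^-$ is the predecessor of $i$ in $I\cup\{0\}$. For $q\in\mathbb R^k$, the set $I$ is *$q$-optimal* if it maximizes $\sum_{i\in I}q_ims_i-D(I)$.

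Adding $i\notin I$ to $I$ increases $D$ by
$$r_is_i+(r_i-r_-)(r_+-r_i).\tag{1}$$
Here $r_-$ and $r_+$ are the ranks of the nearest elements of $I$ below and above $i$, taken to be $0$ and $m$ when there is none.

## Probabilistic Conditions for Unique Completability

In this section, we first express optimality in terms of the tangent space of the model. We then attach an integer to each sampling pattern, whose maximum value certifies uniqueness. Finally, we show that its expected distance from the maximum decays exponentially above the threshold.

### Geometry

Let $E=[m]\times[n]$. Let $B_i$ be the set of positions in block $i$, and put $B_I=\bigcup_{i\in I}B_i$. For $e\in B_i$ write $q_e=q_i$, and put $q(F)=\sum_{e\in F}q_e$. The tangent space at $U$ is
$$\mathcal T=\{\dot VT+V\dot T:\ \dot V\in\mathbb R^{m\times r_k},\ \dot T\text{ appropriate}\}.$$
The terms $V\dot T$ are exactly the matrices whose block $i$ has its columns in $S_i$ for every $i$.

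For $F\subseteq E$, let $\rho(F)$ be the dimension of the projection of $\mathcal T$ onto the coordinates in $F$. This is the rank function of a matroid, which does not depend on the generic point. We write $\operatorname{cl}(F)$ for the closure of $F$, and $\operatorname{cyc}(F)$ for the union of the circuits contained in $F$. A *motion* of $F$ is an element of $\mathcal T$ that vanishes on $F$. The motions form a space of dimension $\rho(E)-\rho(F)$.

Deleting some blocks leaves a generic model of the same kind, whose matroid is the restriction of the original one. Completions restrict to completions, and $\lambda$ does not decrease.

**Lemma 1.** We have $\rho(B_I)=D(I)$. If $I$ is $q$-optimal, then
$$q(F)-\rho(F)\le q(B_I)-\rho(B_I)\qquad\text{for all }F\subseteq E.$$

*Proof.* The generic rank of the differential of a polynomial map is the dimension of its image. Thus $\rho(B_I)$ is the dimension of the model formed by the blocks in $I$. These blocks determine the subspaces $S_i$, $i\in I$. Choosing the subspaces in increasing order takes $(r_i-r_{i^-})(m-r_i)$ parameters for $S_i$, and block $i$ takes $r_is_i$ more. This gives $D(I)$.

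The function $q-\rho$ is supermodular, so the union of all its maximizers is a maximizer. That union is invariant under permutations of the rows and of the columns within each block. Hence it is a union of blocks, and the maximum over all $F$ equals the maximum in Definition 1. ∎

### Stresses and Completions

A *stress* on $F$ is a matrix $Y$ that is supported on $F$ and orthogonal to $\mathcal T$. Orthogonality means that the rows of $Y$ lie in $\ker T$ and its columns in block $i$ lie in $S_i^\perp$. Let $K_i$ consist of the vectors of $\ker T$ supported on block $i$, so that $\dim K_i=s_i-r_i$. The spaces
$$S_i^\perp\otimes K_i\qquad\text{and}\qquad S_k^\perp\otimes\ker T\tag{2}$$
consist of stresses. By genericity, $S_i^\perp\otimes K_i$ is not identically zero at any position of $B_i$, and every nonzero vector of $S_i^\perp$ has more than $r_i$ nonzero entries.

**Definition 2.** Let $W_i(F)\subseteq S_i^\perp$ be the span of the columns in blocks $i,\dots,k$ of all stresses on $F$. Let $R(F)\subseteq\ker T$ be the span of the rows of all stresses on $F$. Put
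$$\psi(F)=\dim R(F)+\sum_{i=1}^k\dim W_i(F).$$

All these spaces increase with $F$, and $\psi(F)=\psi(\operatorname{cyc}(F))\le km+n$. By (2), $W_i(E)=S_i^\perp$ and $R(E)=\ker T$.

The next lemma adapts the argument of Connelly (2005) to nested subspaces.

**Lemma 2.** Let $X$ be a completion for the pattern $F$, or a motion of $F$. Then the rows of $X$ are orthogonal to $R(F)$, and its columns in block $i$ are orthogonal to $W_i(F)$. Moreover, an entry $e\notin\operatorname{cl}(F)$ takes infinitely many values among the completions with ranks exactly $r_1,\dots,r_k$.

*Proof.* Let $\Phi(V,T)=(VT)|_F$, and let $\mathcal Y$ be the Zariski closure of the complex image of $\Phi$. Both are defined over $\mathbb Q$. By genericity, $y=\Phi(V,T)$ is a smooth point of $\mathcal Y$, and the image of $d\Phi$ at $(V,T)$ is the whole tangent space of $\mathcal Y$ at $y$.

If $X=V'T'$ is a completion, then $\Phi(V',T')=y$, so the image of $d\Phi$ at $(V',T')$ lies in this tangent space. Every stress $Y$ on $F$ is therefore orthogonal to all matrices $\dot VT'+V'\dot T$. Thus $YT'^\top=0$, and the columns of $Y$ in block $i$ are orthogonal to the first $r_i$ columns of $V'$. This proves the claim for completions.

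The rank of $d\Phi$ is constant near $(V,T)$. By the constant rank theorem, every motion is the velocity of a smooth curve of completions through $U$, and these have ranks exactly $r_i$ near $U$. Differentiating along the curve proves the claim for motions. If $e\notin\operatorname{cl}(F)$, some motion is nonzero at $e$, and that entry varies along the corresponding curve. ∎

The following lemma is the link between $\psi$ and the matroid.

**Lemma 3.** If $F\subseteq F'$ and $\psi(F)=\psi(F')$, then $\operatorname{cyc}(F')\subseteq\operatorname{cl}(F)$.

*Proof.* Suppose that $e\in\operatorname{cyc}(F')\setminus\operatorname{cl}(F)$. After contracting $F$, the element $e$ lies in a circuit $C\subseteq F'\setminus F$ with $|C|\ge2$. In other words, the coordinates in $C$ are minimally dependent as linear functions on the motions of $F$. Their dependence extends to a stress $Y$ on $F\cup C$ that is nonzero at every position of $C$.

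Since $|C|\ge 2$, some row or column meets $C$ in a nonempty proper subset $C'$. That row or column of $Y$ lies in $R(F')=R(F)$ or in the corresponding space $W_i(F')=W_i(F)$. By Lemma 2, it is orthogonal to the same row or column of every motion of $F$. Motions vanish on $F$, so this is a nontrivial dependence among the coordinates in $C'$. This contradicts the minimality of $C$. ∎

**Lemma 4.** For every $Q\subseteq E$, we have $p(E\setminus Q)\ge\frac\lambda2\big(\psi(E)-\psi(Q)\big)$.

*Proof.* Let $N=E\setminus Q$. Let $a_i$ be the codimension of $W_i(Q)$ in $S_i^\perp$, and let $a$ be the codimension of $R(Q)$ in $\ker T$.

An element of $S_i^\perp\otimes K_i$ that vanishes on $N\cap B_i$ is a stress on $Q$, so it lies in $W_i(Q)\otimes K_i$. Comparing dimensions gives $|N\cap B_i|\ge a_i(s_i-r_i)$. Hence $p(N)\ge\lambda\sum_i a_i$.

Likewise, an element of $S_k^\perp\otimes\ker T$ that vanishes on $N$ lies in $S_k^\perp\otimes R(Q)$. Hence $|N|\ge a(m-r_k)$ and $p(N)\ge\lambda a$. Averaging the two bounds proves the lemma. ∎

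### Random Sampling

Suppose that each $e$ belongs to $\Omega_t$ independently with probability $tq_e$. For any set function $g$, the Margulis–Russo formula gives
$$\frac d{dt}\,\mathbb E\,g(\Omega_t)=\sum_e q_e\,\mathbb E\big[g(\Omega_t+e)-g(\Omega_t-e)\big].\tag{3}$$
We also use that the event $e\in\operatorname{cl}(\Omega_t-e)$ is independent of the event $e\in\Omega_t$.

**Theorem 1.** Let $I$ be $(1-\epsilon)p$-optimal. With probability at least $1-(km+n)e^{-\epsilon^2\lambda/4}$, every completion agrees with $U$ on all blocks in $I$.

*Proof.* We may assume that $I$ is nonempty and, after deleting the other blocks, that $I=[k]$. Lemma 1 then gives
$$\rho(E)-\rho(F)\le(1-\epsilon)\,p(E\setminus F)\qquad\text{for all }F.\tag{4}$$
For $1-\epsilon\le t\le1$, sample $\Omega_t$ with probabilities $tp_e$. Define
$$C=\operatorname{cyc}(\Omega_t),\qquad H=\{e:e\notin\operatorname{cl}(\Omega_t-e)\},\qquad P=\{e:\psi(\Omega_t+e)>\psi(\Omega_t)\},$$
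and put $N=H\cup P$ and $Q=E\setminus N$.

We claim that
$$C\subseteq Q\subseteq\operatorname{cl}(C),\qquad \psi(Q)=\psi(\Omega_t).\tag{5}$$
The first inclusion follows from the definitions. If $e\in Q$, then $e\in\operatorname{cyc}(\Omega_t+e)$ and $\psi(\Omega_t+e)=\psi(C)$, so Lemma 3 gives the second inclusion. Consequently, each $e\in Q\setminus C$ is in the support of a stress on $C+e$. Eliminating these entries one at a time writes any stress on $Q$ as a sum of stresses on the sets $C+e$, $e\in Q$. Each of these sets has the same spaces $W_i$ and $R$ as $\Omega_t$. This proves (5).

The set $H\cap\Omega_t=\Omega_t\setminus C$ consists of the coloops of $\Omega_t$. By (4) and (5),
$$|H\cap\Omega_t|=\rho(\Omega_t)-\rho(C)\le\rho(E)-\rho(Q)\le(1-\epsilon)\,p(N).$$
By independence, the left side has expectation $t\,\mathbb E\,p(H)$. Therefore
$$\mathbb E\,p(P)\ge\mathbb E\,p(N)-\mathbb E\,p(H)\ge\Big(1-\frac{1-\epsilon}t\Big)\mathbb E\,p(N)\ge(t-1+\epsilon)\,\mathbb E\,p(N).$$

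Let $G(t)=\mathbb E[\psi(E)-\psi(\Omega_t)]$. By (3), (5) and Lemma 4,
$$-G'(t)\ge\mathbb E\,p(P)\ge\frac\lambda2\,(t-1+\epsilon)\,G(t).$$
Integrating from $1-\epsilon$ to $1$ gives $G(1)\le(km+n)e^{-\epsilon^2\lambda/4}$. Since $\psi$ is integer valued, $\psi(\Omega)=\psi(E)$ with the stated probability.

On this event $W_i(\Omega)=S_i^\perp$, so by Lemma 2 block $i$ of every completion has its columns in $S_i$. Also $R(\Omega)=\ker T$, so every column is nonzero in some stress on $\Omega$. Each column of block $i$ therefore has more than $r_i$ samples. A vector of $S_i$ is determined by any $r_i$ of its coordinates, so the completion is $U$. ∎

## Probabilistic Conditions for Infinite Completability

In this section, we show that no missing entry outside an optimal set of blocks is determined. We first prove a counterpart of Lemma 4, which bounds the rank needed to increase $\psi$. A *gap* of $I$ is a maximal interval of $[k]\setminus I$.

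**Lemma 5.** Let $I\ne[k]$ and $F\supseteq B_I$. Put
$$w_i=\dim W_i(F)-\dim W_i(B_I),\qquad w=\dim R(F)-\dim R(B_I).$$
Then $w_i=0$ for $i\in I$, and $w_i$ is nonincreasing along each gap. If $h$ is the least index outside $I$, then
$$\rho(F)-\rho(B_I)\ge\max\Big\{\sum_i d_iw_i,\ r_hw\Big\}.$$

*Proof.* Let $S_i^+$ be the subspace indexed by the least element of $I$ that is at least $i$, or $\mathbb R^m$ if there is none. By (2), $W_i(B_I)=(S_i^+)^\perp$. Thus $w_i$ is the codimension of $W_i(F)^\perp$ in $S_i^+$. The spaces $W_i(F)^\perp$ contain $S_i$ and increase with $i$, which proves the first two claims.

For each lower bound, we exhibit a space of motions of $B_I$, of the required dimension, that contains no nonzero motion of $F$.

Choose a complement $L_i$ of $W_i(F)^\perp$ in $S_i^+$. Consider the matrices $\dot V$ whose columns $r_{i-1}+1,\dots,r_i$ lie in $L_i$ for every $i$. They form a space of dimension $\sum_i d_iw_i$. For $i\in I$, block $i$ of $\dot VT$ has its columns in $S_i$. Replacing these blocks by zero therefore gives a motion $X$ of $B_I$.

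If $\dot V\neq0$, it has a nonzero column numbered in $r_{i-1}+1,\dots,r_i$ for some $i\notin I$. Block $i$ of $T$ has rank $r_i$, so this column lies in the span of block $i$ of $X$. It is a nonzero vector of $L_i$, so it is not orthogonal to $W_i(F)$. By Lemma 2, $X$ is not a motion of $F$. This proves the first bound.

For the second bound, let $L$ be the orthogonal projection of $R(F)$ onto the coordinates outside the blocks in $I$. By (2), $R(B_I)$ consists of all vectors of $\ker T$ supported on the blocks in $I$, so $\dim L=w$. Every element of $S_h\otimes L$ is a motion of $B_I$. A nonzero element has a nonzero row in $L$, and such a row is not orthogonal to $R(F)$. Lemma 2 again applies. ∎

**Theorem 2.** Let $I$ be $\frac{p}{1-\epsilon}$-optimal. With probability at least $1-(km+2n)e^{-\epsilon^3\lambda/12}$, every block outside $I$ has missing entries, and each of these entries takes infinitely many values among the completions.

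*Proof.* Put $q=p/(1-\epsilon)$. We show that, with the stated probability,
$$e\notin\operatorname{cl}(\Omega-e)\qquad\text{for all }e\notin B_I.\tag{6}$$
This suffices by Lemma 2, since a fully sampled block carries a nonzero stress and would violate (6).

*Step 1: removing thin blocks.* Call $i\notin I$ *thin* if $(1-\epsilon/2)q_im\le r_i$. In that case $r_i\ge(1+\epsilon/2)p_im$. By the Chernoff bound, except with probability $ne^{-\epsilon^2\lambda/12}$, every column of every thin block $i$ has fewer than $r_i$ samples. Then, for any $e$, every stress on $\Omega+e$ vanishes on the thin blocks.

It remains to prove (6) in the model with the thin blocks deleted, in which $I$ is still $q$-optimal. We renumber the blocks and keep the original $\lambda$. If no block outside $I$ remains, there is nothing to prove.

*Step 2: comparing $\rho$ and $\psi$.* For $i\notin I$, optimality and (1) give $q_ims_i\le r_i(s_i+m)$. Hence $r_i\ge\lambda/2$. Since $i$ is not thin, we also have
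$$(q_im-r_i)s_i\ge\epsilon\lambda m/2.$$
Let $J$ be an initial segment of a gap. Add its elements to $I$ in increasing order. Optimality and (1) give
$$\sum_{i\in J}(q_im-r_i)s_i\le m\sum_{i\in J}d_i,$$
so $\sum_{i\in J}d_i\ge\epsilon\lambda|J|/2$.

The numbers $w_i$ of Lemma 5 are nonnegative and nonincreasing along each gap. Summation by parts therefore gives $\sum_i d_iw_i\ge\frac{\epsilon\lambda}2\sum_iw_i$. Averaging the two bounds of Lemma 5, we obtain
$$\rho(F)-\rho(B_I)\ge\frac{\epsilon\lambda}4\big(\psi(F)-\psi(B_I)\big)\qquad(F\supseteq B_I).\tag{7}$$
In addition, Lemma 1 gives
$$q(F\setminus B_I)\le\rho(F)-\rho(B_I)\qquad(F\supseteq B_I).\tag{8}$$
In particular, $q_e\le1$ outside $B_I$.

*Step 3: the differential inequality.* For $1-\epsilon\le t\le1$, sample $\Omega_t\subseteq E\setminus B_I$ with probabilities $tq_e$. Put
$$A=B_I\cup\Omega_t,\qquad Z=\operatorname{cyc}(\operatorname{cl}(A)),\qquad G(t)=\mathbb E\big[\psi(\operatorname{cl}(A))-\psi(B_I)\big].$$
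Then $Z\supseteq B_I$ and $\psi(Z)=\psi(\operatorname{cl}(A))$. Every $e\in Z\setminus A$ lies in a circuit contained in $A+e$, and that circuit lies in $Z$. Hence $A\cap Z$ spans $Z$, and
$$|\Omega_t\cap Z|\ge\rho(Z)-\rho(B_I).$$

Call $e\notin B_I$ *redundant* if $e\in\operatorname{cl}(A-e)$. Redundant positions lie in $Z$, whether they are sampled or not. By independence and (8), the expected number of sampled redundant positions is at most
$$t\,\mathbb E\,q(Z\setminus B_I)\le t\,\mathbb E[\rho(Z)-\rho(B_I)].$$

If $e\in\Omega_t\cap Z$ is not redundant, then Lemma 3 gives $\psi(\operatorname{cl}(A-e))<\psi(\operatorname{cl}(A))$. Thus (3) and (7) yield
$$\begin{aligned}tG'(t)&=\mathbb E\sum_{e\in\Omega_t}\big[\psi(\operatorname{cl}(A))-\psi(\operatorname{cl}(A-e))\big]\\&\ge(1-t)\,\mathbb E[\rho(Z)-\rho(B_I)]\ \ge\ \frac{\epsilon\lambda}4(1-t)\,G(t).\end{aligned}$$
Since $t\le 1$, integration gives $G(1-\epsilon)\le(km+n)e^{-\epsilon^3\lambda/8}$.

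At $t=1-\epsilon$, the set $\Omega_t$ is distributed as $\Omega\setminus B_I$. Except with probability $G(1-\epsilon)$, we have $\psi(\operatorname{cl}(A))=\psi(B_I)$, and then Lemma 3 gives $Z\subseteq\operatorname{cl}(B_I)$. Finally, $\operatorname{cl}(B_I)=B_I$, because any other column can move freely in its own subspace. Hence no position is redundant, which implies (6). Adding the failure probability of Step 1 completes the proof. ∎

**Remark 1.** When $\lambda\gg\epsilon^{-3}\log(m+n)$, the two theorems solve Problems (i) and (ii) whenever one set is optimal for both $(1-\epsilon)p$ and $p/(1-\epsilon)$. By submodularity of $D$, the $tp$-optimal sets increase with $t$, so they change at most $k$ times along any ray of positive rates.

Some logarithmic assumption is necessary. If $p_k\le1/2$ and $p_ks_k\ll\log m$, then with high probability some row of the last block is unsampled, and there are infinitely many completions.

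## Sampling Thresholds

In this section, we compute the optimal sets, first for a common sampling probability and then for the recovery of the whole matrix from unequal probabilities.

### Uniform Sampling

Write $D_i=D([i])$, with $D_0=0$, and define
$$\pi_i=\max_{0\le a<i}\ \min_{i\le b\le k}\ \frac{D_b-D_a}{m(n_b-n_a)}.\tag{9}$$
These are the successive slopes of the greatest convex minorant of the points $(mn_i,D_i)$.

**Corollary 1.** Suppose that all entries are sampled with the same probability $p$.

(i) If $(1-\epsilon)p>\pi_i$, then $U_i$ is the same in all completions, with the probability stated in Theorem 1.

(ii) If $p<(1-\epsilon)\pi_i$, then every missing entry of blocks $i,\dots,k$ takes infinitely many values, with the probability stated in Theorem 2.

*Proof.* Let $I$ be a nonempty optimal set for a common rate $q$, and let $b=\max I$. Comparing $I$ with $I\setminus\{b\}$ gives $qm>r_b$. If some $j<b$ were outside $I$, then by (1) adding it would increase $D$ by at most
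$$r_js_j+s_j(r_b-r_j)=r_bs_j<qms_j.$$
This contradicts optimality, so every optimal set is an initial segment.

If $q>\pi_i$, each segment $[a]$ with $a<i$ is strictly worse than some $[b]$ with $b\ge i$. If $q<\pi_i$, some $[a]$ with $a<i$ is strictly better than all such $[b]$. Now apply Theorems 1 and 2. ∎

For the whole matrix and fixed $k$, the logarithmic assumption is needed only for the last block.

**Corollary 2.** Fix $k$ and $\epsilon$. Consider a sequence of models with $m\ge2r_k$, all $s_i\ge2r_i$, and
$$\pi_k\min\{m,s_k\}/\log(m+n)\to\infty.$$
The last condition holds, for example, if $d_k/\log(m+n)\to\infty$. Under uniform sampling, with probability tending to one, $U$ is uniquely completable if $(1-\epsilon)^2p>\pi_k$, and is not finitely completable if $p\le(1-\epsilon)\pi_k$.

*Proof.* Taking $a=k-1$ in (9) gives $\pi_k\ge r_k/m+d_k/(2s_k)$, which justifies the example.

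Suppose that $(1-\epsilon)^2p>\pi_k$. Delete the blocks with $s_i<\epsilon s_k/k$. In (9) for the last block, no remaining numerator increases, and each denominator keeps at least a fraction $1-\epsilon$ of its value. The new model has $\lambda\ge\epsilon p\min\{m,s_k\}/(2k)$. By Corollary 1, the last block is determined with probability tending to one. It spans $S_k$, so all columns of every completion lie in $S_k$. Since $r_k\le(1-\epsilon)pm$, the Chernoff bound shows that all $n$ columns have at least $r_k$ samples with probability tending to one. They are then determined.

Suppose that $p\le(1-\epsilon)\pi_k$, and let $a$ attain the maximum in (9). Then $D_k-D_a\to\infty$, and with probability tending to one $|\Omega\setminus B_{[a]}|<D_k-D_a$. Hence $\rho(\Omega)<D_k$, and Lemma 2 gives infinitely many completions. ∎

**Example 1.** Let $k=3$, $s_1=s_2=s_3=m$ and $(r_1,r_2,r_3)=(0.1m,0.4m,0.5m)$. The ratios $(D_i-D_{i-1})/m^2$ are $0.19$, $0.58$ and $0.55$, so
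$$\pi_1=0.19,\qquad \pi_2=\pi_3=0.565.$$
The total parameter count would suggest the threshold $0.44$, but at that rate only block 1 is determined. Blocks 2 and 3 become determined together at $0.565$. Block 2 would need $0.58$ without the samples of block 3, and block 3 would need $0.70$ without those of block 2.

**Remark 2.** The condition in Theorem 1 of (Ashraphijuo and Wang 2018) selects $\sum_i d_i(m-r_i)$ columns of their constraint matrix, and their inequality (3) allows at most $d_i(m-r_i)$ of them to come from block $i$. It therefore requires at least $D_i-D_{i-1}$ samples in each block. In Example 1 with $p=0.57$, this fails for block 2 with high probability, although their Assumption 1 holds and $U$ is uniquely completable. Hence that condition is not necessary for finite completability. Our proofs do not use it.

### The Rate Region

Put $d_{k+1}=m-r_k$. For a rate vector $q$, let $y_i=(q_im-r_i)s_i$, the expected number of samples in block $i$ minus $r_i$ per column. Let $\mathcal R$ be the set of $q$ such that
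$$\sum_{i=a}^b y_i\ \ge\sum_{a\le u\le v\le b}d_ud_{v+1}\qquad\text{for all }1\le a\le b\le k.\tag{10}$$

**Corollary 3.** If $(1-\epsilon)p\in\mathcal R$, then $U$ is uniquely completable with the probability stated in Theorem 1. If $p/(1-\epsilon)\notin\mathcal R$, then $U$ has infinitely many completions with the probability stated in Theorem 2. The points of $\mathcal R$ with the least expected number of samples, namely $D_k$, form an associahedron of dimension $k-1$.

*Proof.* Expanding the products in Definition 1 gives
$$D(I)=\sum_{i\in I}r_is_i+\sum_{[u,v]\cap I\ne\emptyset}d_ud_{v+1},$$
where $[u,v]$ ranges over the intervals of $[k]$. Hence $[k]$ is $q$-optimal exactly when
$$\sum_{i\in J}y_i\ge\sum_{[u,v]\subseteq J}d_ud_{v+1}\qquad\text{for all }J\subseteq[k].$$
Both sides are additive over the maximal intervals of $J$, so these conditions are equivalent to (10). The first two claims now follow from Theorems 1 and 2.

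With equality for $J=[k]$, the same inequalities describe the Minkowski sum
$$\sum_{u\le v}d_ud_{v+1}\operatorname{conv}\{\mathbf e_u,\dots,\mathbf e_v\}$$
(Postnikov 2009, Proposition 6.3). A sum of these simplices with positive weights is an associahedron of dimension $k-1$ (Loday 2004; Postnikov 2009, Section 8.2). ∎

## Conclusions

We have identified the blocks of a generic nested low-rank matrix that a random sample determines, provided that $\lambda\gg\epsilon^{-3}\log(m+n)$ and the rates are a factor $1-\epsilon$ away from a transition. The blocks in the optimal set have a unique completion, and no other missing entry is determined even up to finitely many values. Formula (9) gives the thresholds under uniform sampling, and (10) gives the rates that determine the whole matrix. These results concern identifiability. They do not provide an efficient completion algorithm or describe the behavior inside a transition window.
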